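# A short proof of the worst-case complexity bound for non-monotone gradient-related linesearch algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartis, Sampaio and Toint bounded the cost of driving the gradient norm below $\epsilon$ by a gradient-related method with a non-monotone Goldstein–Armijo linesearch, for an objective that is bounded below and has a Lipschitz continuous gradient. A short, self-contained proof of their theorem is given, based on one derivative estimate and one telescoping sum. It yields their iteration bound with a constant no larger than theirs, and $O(\epsilon^{-2})$ function and gradient evaluations for each fixed memory length $M$. The constant obtained for function evaluations is exponential in $M$. A univariate example shows that this is unavoidable, so that the original constant, which is linear in $M$, is valid for iterations but not in general for function evaluations.

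**Keywords:** non-linear optimization; evaluation complexity; Goldstein linesearch; non-monotone methods

## 1. Introduction

For a function that is bounded below and has a Lipschitz continuous gradient, steepest descent reaches a gradient of norm at most $\epsilon$ within $O(\epsilon^{-2})$ iterations (see Nesterov [1]). Cartis, Sampaio and Toint [2, Theorem 3.4] extended this estimate to a more practical class of methods. The directions need only be gradient-related, and the stepsize is found by backtracking, doubling and bisection. Moreover, as proposed by Grippo et al. [3], trial values are compared with the largest of the last $M+1$ objective values.

Related methods have since been analysed by other means. Grapiglia and Sachs [4,5] give short proofs for non-monotone Armijo backtracking, with bounds that depend on the summability or decay of the permitted increases. Neumaier and Kimiaei [6] study a different linesearch of Goldstein type, and Ding et al. [7] treat the rule of [3] in direct search by means of a merit function. These analyses do not address the combination, present in [2], of non-monotonicity with an unlimited number of doublings per iteration. We know of no proof for that algorithm other than the original one.

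That proof constructs an interval of acceptable stepsizes, bounds its length by solving a quadratic inequality and differentiating the resulting expression, and then examines five outcomes of the linesearch. The purpose of this note is to remove all three stages. We consider instead the bracket held by the algorithm, whose width is bounded below by a single application of the mean value theorem. A telescoping sum then counts the iterations, and a short recursion makes the same sum count the evaluations.

One distinction is needed. Theorem 3.4 of [2] is stated for iterations, and we recover it exactly as stated. Its proof ends by asserting the same explicit bound for function evaluations. We show that this assertion is false for large $M$, and prove the $O(\epsilon^{-2})$ evaluation bound with a corrected constant.

Several ingredients are borrowed. The lower bound on the stepsize is classical and appears in [2], as does the idea of paying for doublings with decrease in the objective. Comparing the two ends of a bracket is a traditional way to prove that a linesearch is finite (see Lemaréchal [8]). The decrease of the reference value over $M+1$ iterations goes back to [3] and Dai [9]. Our recursion is a quantitative form of the backward induction in [3], and related estimates are used for convergence rates in [10,11].

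Section 2 recalls the algorithm, Section 3 contains the proof and the example, and Section 4 concludes.

## 2. The problem and algorithm

The problem is to minimize $f(x)$ over $x\in\mathbb R^n$, under the following assumptions.

**AF0** There is a constant $\kappa_{\rm lbf}$ with $f(x)\ge\kappa_{\rm lbf}$ for every $x$.

**AF1** The gradient $g=\nabla f$ exists and is continuous on $\mathbb R^n$.

We write $f_k=f(x_k)$ and $g_k=g(x_k)$, and use the Euclidean norm. The search directions satisfy
$$
s_k\overset{\rm def}{=}-\langle g_k,d_k\rangle\ge\kappa_1\|g_k\|^2
\quad\text{and}\quad \|d_k\|\le\kappa_2\|g_k\| \tag{2.1}
$$
for fixed $\kappa_1,\kappa_2>0$. Given an integer $M\ge0$, the reference value is
$$
R_k=\max_{0\le j\le M}f_{k-j},
$$
where $f_j=f_0$ for $j<0$. Given $0<\alpha<\beta<1$, a stepsize $t>0$ is *acceptable* if
$$
R_k-\beta ts_k\le f(x_k+td_k)\le R_k-\alpha ts_k. \tag{2.2}
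$$
We call $t$ *short* if the left inequality fails and *long* if the right one fails. Classifying a stepsize costs one evaluation of $f$.

> **Algorithm 2.1** (Cartis, Sampaio and Toint [2]).
>
> **Step 0: Initialization.** Given $x_0$, $\epsilon>0$, $t_{\rm ini}>0$, $M$, $\alpha$ and $\beta$, evaluate $f_0$ and $g_0$, and set $k=0$.
>
> **Step 1: Termination.** Stop if $\|g_k\|\le\epsilon$.
>
> **Step 2: Direction.** Pick any $d_k$ satisfying (2.1).
>
> **Step 3: Doubling.** Set $a=0$ and $t=t_{\rm ini}$. While $t$ is short, set $a\leftarrow t$ and $t\leftarrow2t$.
>
> **Step 4: Bisection.** While $t$ is not acceptable, set $b\leftarrow t$ if $t$ is long or $a\leftarrow t$ if it is short, and then set $t\leftarrow\frac12(a+b)$.
>
> **Step 5: Update.** Set $t_k=t$ and $x_{k+1}=x_k+t_kd_k$, evaluate $g_{k+1}$, increase $k$ by one and go to Step 1.

Backtracking is listed as a separate phase in [2], but it is just bisection with $a=0$. The two descriptions therefore generate the same trial points.

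## 3. Worst-case evaluation complexity analysis

The analysis needs one further assumption, also made in [2].

**AF2** There is a constant $L_g>0$ with $\|g(x)-g(y)\|\le L_g\|x-y\|$ for all $x$ and $y$.

We set $\Delta=f_0-\kappa_{\rm lbf}$ and
$$
\lambda=\frac{L_g\kappa_2^2}{\kappa_1},\qquad
\tau=\frac{2(1-\beta)}{\lambda},\qquad
\omega=\frac{\beta-\alpha}{\lambda},\qquad
\nu=3+2\log_2\frac{\max[t_{\rm ini},\tau]}{\min[t_{\rm ini},\omega]}.
$$
The following lemma contains all that we need about the linesearch.

**Lemma 3.1** *Let AF0–AF2 hold and let $\|g_k\|>\epsilon$. Then the linesearch of iteration $k$ ends after a finite number $N_k$ of function evaluations, and*
$$
t_k\ge\tau,\qquad R_k-f_k\le\frac{s_kt_k^2}{\tau},\qquad N_k\le\nu+2\log_2\frac{t_k}{\tau}. \tag{3.1}
$$

*Proof* Define
$$
\psi(t)=\frac{f(x_k+td_k)-R_k}{s_k}+\beta t .
$$
A stepsize $t$ is short exactly when $\psi(t)<0$, and long exactly when $\psi(t)>\lambda\omega t$. We have $\psi(0)\le0$, while AF2 and (2.1) give, for $t\ge0$,
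$$
\psi'(t)\le-1+\frac{L_gt\|d_k\|^2}{s_k}+\beta\le\lambda\Big(t-\frac\tau2\Big). \tag{3.2}
$$

Doubling stops because $\psi(t)\to+\infty$ as $t\to\infty$, by AF0. Every bracket $[a,b]$ that is bisected has $\psi(a)\le0$ and $b$ long. Hence, by (3.2),
$$
\lambda\omega b<\psi(b)-\psi(a)\le\lambda b\,(b-a),\qquad\text{so that}\qquad b-a>\omega. \tag{3.3}
$$
Since each bisection halves the width, bisection also stops.

At the accepted stepsize, integrating (3.2) gives
$$
0\le\psi(t_k)\le\psi(0)+\tfrac12\lambda t_k(t_k-\tau).
$$
As $\psi(0)=-(R_k-f_k)/s_k\le0$ and $\lambda/2\le1/\tau$, the first two inequalities in (3.1) follow.

Finally, let there be $p$ doublings and $q$ bisections, and put $T=\max[t_{\rm ini},t_k]$. If $p\ge1$, then $2^{p-1}t_{\rm ini}\le t_k\le T$. If $q\ge1$, the first bracket has width $t_{\rm ini}$ (for $p=0$) or $2^{p-1}t_{\rm ini}$ (for $p\ge1$). This is at most $T$, so (3.3) applied to the last bracket gives $2^{q-1}\omega<T$. In all cases,
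$$
\max[p,q]\le1+\log_2\frac{T}{\min[t_{\rm ini},\omega]}.
$$
The third inequality follows from $N_k=1+p+q$ and $T\le(t_k/\tau)\max[t_{\rm ini},\tau]$. □

We can now prove the main result.

**Theorem 3.2** *Let AF0–AF2 hold and let $\epsilon>0$. Then Algorithm 2.1 produces an iterate with $\|g_k\|\le\epsilon$ in at most*
$$
K_\epsilon\overset{\rm def}{=}\frac{(M+1)\Delta}{\alpha\kappa_1\tau\,\epsilon^2}
$$
*iterations. It uses at most $1+K_\epsilon$ gradient evaluations and at most*
$$
1+\Big(\nu+2^{M+1}\log_2\frac4\alpha\Big)K_\epsilon \tag{3.4}
$$
*function evaluations.*

*Proof* Let $K$ be any integer such that iterations $0,\dots,K-1$ are completed, and put $\sigma=\alpha\kappa_1\tau\epsilon^2$. For $k<K$ we have $s_k\ge\kappa_1\epsilon^2$, so (2.2) and (3.1) give
$$
u_k\overset{\rm def}{=}\frac{R_k-f_{k+1}}{\sigma}\ge\frac{\alpha s_kt_k}{\sigma}\ge\frac{t_k}{\tau}\ge1. \tag{3.5}
$$
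In particular, $R_{k+1}\le\max[R_k,f_{k+1}]=R_k$. Discard any later iterations and set $R_j=\kappa_{\rm lbf}$ for $j>K$, so that $R_j$ is non-increasing from $f_0$ to $\kappa_{\rm lbf}$. The numbers $w_k=(R_k-R_{k+M+1})/\sigma$ then satisfy
$$
\sum_{k=0}^{K-1}w_k=\frac1\sigma\sum_{j=0}^M(R_j-R_{K+j})\le\frac{(M+1)\Delta}{\sigma}=K_\epsilon. \tag{3.6}
$$

*Iterations.* Fix $k<K$. There is an index $i<K$ with $k\le i\le k+M$ and $f_{i+1}\ge R_{k+M+1}$. Indeed, if $k+M+1\le K$ we choose $f_{i+1}$ to attain the maximum defining $R_{k+M+1}$, and otherwise we take $i=k$. Since $R_i\le R_k$,
$$
w_k\ge u_i\ge1. \tag{3.7}
$$
Thus $K\le K_\epsilon$ by (3.6). This proves termination and the bounds on iterations and gradient evaluations.

*Function evaluations.* We work backwards from $i$ to $k$. For $k<j\le i$, (3.1) and (3.5) give
$$
u_{j-1}=\frac{R_{j-1}-R_j}{\sigma}+\frac{R_j-f_j}{\sigma}
\le w_k+\frac{s_jt_j}{\sigma}\cdot\frac{t_j}{\tau}
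\le w_k+\frac{u_j^2}{\alpha}.
$$
Because $w_k\ge1$ and $\alpha<1$, the numbers $v_j=(2/\alpha)\max[u_j,w_k]$ therefore satisfy $v_{j-1}\le v_j^2$. Also $v_i=2w_k/\alpha>1$ by (3.7). After at most $M$ squarings, we obtain
$$
t_k/\tau\le u_k\le v_k\le(2w_k/\alpha)^{2^M}.
$$
Substituting this in (3.1), and using $w_k\ge1$ and $\log_2w_k\le w_k$, yields
$$
N_k\le\nu+2^{M+1}\log_2\frac{2w_k}{\alpha}\le\Big(\nu+2^{M+1}\log_2\frac4\alpha\Big)w_k .
$$
Summing with (3.6) and adding the evaluation of $f_0$ gives (3.4). □

The original statement follows by comparing constants. In our notation, the constant of [2] is
$$
\kappa_{\rm GNL}=\frac{M+1}{\alpha\kappa_1}\max\left[\frac{\max[n_1,n_2]}{\tau},\frac{2(n_2+1)}{t_{\rm ini}}\right],
\qquad n_1=\Big|\log_2\frac{\tau}{2t_{\rm ini}}\Big|,
$$
where $n_2\ge0$ is a particular function of $\alpha,\beta,\kappa_1,\kappa_2,L_g$ and $t_{\rm ini}$. Its value turns out to be irrelevant.

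**Corollary 3.3** ([2, Theorem 3.4]) *Let AF0–AF2 hold and let $\epsilon\in(0,1)$. Whatever the value of $n_2\ge0$, Algorithm 2.1 terminates in at most $\lfloor\kappa_{\rm GNL}\Delta\epsilon^{-2}+M\rfloor$ iterations.*

*Proof* If $t_{\rm ini}\ge\tau$ then $n_1\ge1$, and otherwise $2/t_{\rm ini}>1/\tau$. The outer maximum in $\kappa_{\rm GNL}$ is thus at least $1/\tau$, and so $K_\epsilon\le\kappa_{\rm GNL}\Delta\epsilon^{-2}$. □

This completes the proof of the upper bounds. We close with an example, not needed for that proof, which shows why (3.4) must be exponential in $M$.

**Proposition 3.4** *Let $0<\alpha<\beta<1$, $M\ge0$, $H=2^{2^M-1}$ and $0<\epsilon<H^{-1/2}$. There is a univariate function satisfying AF0–AF2, with $L_g=4\pi^2$ and $\Delta=3$, on which Algorithm 2.1 with $x_0=0$, $d_k=-g_k$ and $t_{\rm ini}=1$ uses at least $(2^{M+1}-1)(\epsilon^{-2}-1)$ function evaluations.*

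*Proof* We prescribe a run in which all gradients equal $-1$, interpolate it, and then rescale. Let $Q=\lceil\epsilon^{-2}\rceil-1$, so that $H\le Q<\epsilon^{-2}$, and let $K=Q(M+1)$. Starting from $x_0=f_0=0$, define, for $k=c(M+1)+r$ with $0\le c<Q$ and $0\le r\le M$,
$$
t_k=2^{2^{M-r}-1},\qquad x_{k+1}=x_k+t_k,\qquad f_{k+1}=-\beta(c+t_k).
$$
The $M+1$ values $f_{k+1}$ generated in cycle $c$ are at most $-\beta(c+1)$, with equality for the last one. Hence $R_k=f_{c(M+1)}=-\beta c$ and $f_{k+1}=R_k-\beta t_k$. The difference $R_k-f_k$ equals $0$ if $r=0$, and $\beta t_{k-1}=2\beta t_k^2$ otherwise. Since $t_k\ge1$,
$$
A_k\overset{\rm def}{=}f_{k+1}-f_k+t_k=R_k-f_k+(1-\beta)t_k\in[0,2t_k^2].
$$

Let $\rho(\theta)=0$ on $[0,\frac12]$ and $\rho(\theta)=\cos^2(\pi\theta)$ on $[\frac12,1]$. Define
$$
F(x_k+t)=f_k-t+A_k\,\rho(t/t_k)\qquad(0\le t\le t_k,\ 0\le k<K),
$$
and extend $F$ by $F(-t)=t$ and $F(x_K+t)=f_K-t+\frac12t^2$ for $t\ge0$. Then $F$ is continuously differentiable, with $F(x_k)=f_k$ and $F'(x_k)=-1$. On each smooth piece $|F''|\le4\pi^2$, so $F'$ is Lipschitz continuous with this constant. As $t_k\le H$, we also have $F\ge-(Q+2H)\ge-3Q$.

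Apply the linesearch to $F$ at $x_k$, where $d_k=s_k=1$. Every $0<t\le t_k/2$ is short, since $f_k-t<R_k-\beta t$, while $t_k$ is acceptable. The linesearch therefore returns $t_k$ after $1+\log_2t_k=2^{M-r}$ evaluations. The $Q$ cycles together cost $Q(2^{M+1}-1)$ evaluations.

Finally, take $f(x)=F(\sqrt Q\,x)/Q$. This preserves the Lipschitz constant and gives $f(0)=0$ and $f\ge-3$. Trial points are divided by $\sqrt Q$ and every term of (2.2) by $Q$, so the trial stepsizes are unchanged. The gradients at the first $K$ iterates have modulus $Q^{-1/2}>\epsilon$, so all $K$ iterations are performed. □

In this example $\kappa_{\rm GNL}\Delta/(M+1)$ depends only on $\alpha$ and $\beta$. For $M$ large and $\epsilon$ small, the number of function evaluations therefore exceeds $\kappa_{\rm GNL}\Delta\epsilon^{-2}+M$. The discrepancy with [2] arises because the final summation there follows a single chain of iterates attaining the reference values. This bounds the number of iterations, but does not account for doublings performed off the chain.

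## 4. Conclusions and perspectives

Under AF0–AF2, the complexity of Algorithm 2.1 follows from the derivative estimate (3.2) and the sum (3.6), without any description of the set of acceptable stepsizes. This recovers the iteration bound of [2] and establishes an $O(\epsilon^{-2})$ bound on all evaluations for every fixed $M$.

With the other constants fixed and $\epsilon\to0$, the worst-case coefficient of $\epsilon^{-2}$ in the function-evaluation count is $O((M+1)2^M)$, and it is at least of order $2^M$ in the setting of Proposition 3.4. We have not tried to close this gap. The exponential growth only appears at very high accuracy: (3.5) gives $t_k/\tau\le\Delta/\sigma$, so Lemma 3.1 also yields a bound of $O((M+1)\epsilon^{-2}|\log\epsilon|)$ evaluations as $\epsilon\to0$. It would be interesting to know whether starting each linesearch from the previous stepsize gives a bound that is both $O(\epsilon^{-2})$ and polynomial in $M$.
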